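# The Relaxation Path of Cascaded Maximum Entropy Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cascades of relaxed maximum entropy problems over an alphabet of $n$ symbols. Each of $D$ levels minimizes the relative entropy to the solution of the previous level under a max-norm constraint, and the tolerances are fixed positive multiples of one parameter. For a single level, Dubiner and Singer showed that the relaxation path has at most $n^2$ segments, and at most $n+1$ when the prior is uniform. We prove that for every fixed $D\ge2$ the worst case is $\Theta(n^{D+1})$, and that this order is attained with a uniform prior. When the depth varies, the worst case is $n^{\Theta(D)}$ for all $n\ge3$ and $D\ge5$, while a binary alphabet allows only $O(D^2)$ segments. Finally, when $n$ and $D$ are part of the input, maximizing the probability of one held-out symbol over a given interval of relaxation values is NP-hard.

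## 1 Introduction

Maximum entropy (max-ent) models have a long history in language processing (Berger et al., 1996). Their constraints are usually relaxed to allow for sampling noise (Dudík et al., 2007), which leaves a relaxation value to be chosen. Dubiner and Singer (2011) considered the distribution that is closest in relative entropy to a prior, among those within a max-norm tolerance of an observed distribution. They showed that the solutions for all tolerances form a path of at most $n^2$ segments, or $n+1$ for a uniform prior, and they gave efficient algorithms for tracking it. By comparison, the paths of the Lasso and of support vector machines can be exponentially long (Mairal and Yu, 2012; Gärtner et al., 2012).

Dubiner and Singer proposed extending their homotopy to domain adaptation and to language models over context trees (Willems et al., 1995). A longer version of their work discusses $n$-gram models (Dubiner et al., 2013). Such models are built in stages. As in back-off smoothing (Katz, 1987), the estimate for a context is a correction of the estimate for a shorter context. We formalize this as a *cascade*, in which the solution of each relaxed problem is the prior of the next. Each level is as easy to solve as before, but its prior now moves with the relaxation value. We know of no earlier bounds on the path of a cascade with two or more levels.

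In this paper we determine how far the single-level bounds extend. We define the problem in Sec. 2 and re-parametrize it in Sec. 3. In Sec. 4 we show that, at fixed depth, each additional level costs at most a factor of order $n$. In Sec. 5 we describe a piecewise linear limit of the problem. We use it in Sec. 6 to show that every level can indeed cost this factor. Under a uniform prior, the worst case therefore jumps from linear for one level to cubic for two. In Sec. 7 we show that three symbols suffice for growth exponential in the depth, and that two do not. Sec. 8 proves the hardness result, and Sec. 9 lists what remains open.

Several of our tools are borrowed. The upper bound extends the cell counting of Dubiner and Singer by the sign-pattern method of Warren (1968). Multiplying oscillations by composing zigzag maps is familiar from neural networks (Montúfar et al., 2014; Telgarsky, 2016). The idea that an exponentially long path can encode an NP-hard search appears in Disser and Skutella (2019). The main new ingredient is a way to compose a zigzag with $\Omega(n)$ pieces at every level of a fixed-depth cascade, although a level only rescales and caps its input.

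## 2 Notations and Problem Setting

We write $[n]=\{1,\dots,n\}$, where $n\ge2$, and denote the probability simplex by $\Delta$. Superscripts on vectors index levels. A cascade consists of a strictly positive prior $u\in\Delta$, observed distributions $q^1,\dots,q^D\in\Delta$, and a *schedule* $\beta_1,\dots,\beta_D>0$. Given a relaxation parameter $\nu>0$, we put $t=1/\nu$ and $p^0=u$, and define

$$p^k=\arg\min_{p\in\Delta}\ \sum_{j}p_j\log\frac{p_j}{p^{k-1}_j}\quad\text{such that}\quad \|p-q^k\|_\infty\le\beta_kt. \tag{1}$$

By rescaling $t$ we assume that $\beta_1=1$.

A value of $t$ is a *change point* if it has no neighborhood on which $p^D(t)$ is a rational function. The change points cut the path into *segments*, and a single rational formula holds on each segment. For $D=1$ this is the problem of Dubiner and Singer with unit multiplicities.

As in their work, the solution of (1) is a scaled and capped copy of its prior,

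$$p^k_j=\max\Big\{q^k_j-\beta_kt,\ \min\{z_kp^{k-1}_j,\ q^k_j+\beta_kt\}\Big\}, \tag{2}$$

where $z_k>0$ is any number that makes the entries sum to one. Such a number exists because the sum is continuous in $z_k$, is below one for small $z_k$, and exceeds one for large $z_k$. The vector (2) is strictly positive. It is optimal because each entry minimizes $p_j\log(p_j/p_j^{k-1})-(1+\log z_k)p_j$ over its interval, and the subtracted terms have a constant sum on $\Delta$.

## 3 Problem Reformulation

Call symbol $j$ *clamped* at level $k$ if $z_kp_j^{k-1}$ lies strictly outside $[q_j^k-\beta_kt,\ q_j^k+\beta_kt]$. In this section and the next we take the smallest valid $z_k$. The set $I^k$ of unclamped symbols is then nonempty, since otherwise $z_k$ could be decreased. The *pattern* at $t$ is the list of signs, in $\{-,0,+\}$, of the $2nD$ numbers $z_kp_j^{k-1}-(q_j^k\pm\beta_kt)$.

Fix a pattern. For a clamped symbol let $e^k_j(t)$ be the endpoint at which it is clamped, and let $M_k=1-\sum_{j\notin I^k}e_j^k$. Define polynomials in $t$ by $P^0=u$, $Q_0=1$, and

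$$Q_k=\sum_{j\in I^k}P_j^{k-1},\qquad P_j^k=\begin{cases}M_kP_j^{k-1}& j\in I^k\\ e_j^kQ_k& j\notin I^k.\end{cases}$$

Then $\deg P_j^k\le k$, $\deg Q_k\le k-1$, and $\sum_jP^k_j=Q_k$. By induction on $k$, wherever the pattern occurs we have $Q_k>0$, $p^k=P^k/Q_k$ and $z_k=M_kQ_{k-1}/Q_k$. At such a point the pattern lists the signs of the polynomials

$$M_kP_j^{k-1}-(q_j^k\pm\beta_kt)\,Q_k, \tag{3}$$

which have degree at most $D$.

Suppose that every polynomial in (3) to which the pattern assigns the sign $0$ vanishes identically. Near any point where the pattern occurs, all the signs in (3) then persist, and so does the positivity of $Q_k$ and $M_k$. The vectors $P^k/Q_k$ continue to satisfy (2), so the point is not a change point. In the remaining case, the pattern occurs only at roots of one nonzero polynomial in (3). We have proved the following lemma.

**Lemma 3.1** *Each pattern occurs at no more than $D$ change points.*

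To count patterns, put $Z_k=1/(z_1\cdots z_k)$ and $v^k=Z_kp^k$, with $v^0=u$. Then (2) becomes

$$v^k_j=\max\Big\{Z_k(q^k_j-\beta_kt),\ \min\{v^{k-1}_j,\ Z_k(q^k_j+\beta_kt)\}\Big\}. \tag{4}$$

In this form the symbols interact only through the $D+1$ scalars $t,Z_1,\dots,Z_D$.

## 4 The Number of Change Points

We use the following form of Warren's bound (Matoušek, 2002, Theorem 6.2.1). If $M\ge V\ge2$, then $M$ real polynomials of degree at most two in $V$ variables attain at most $(100M/V)^V$ sign vectors in $\{-,0,+\}^M$.

**Theorem 4.1** *For every prior and schedule, the number of change points is at most*

$$D\cdot\min\big\{(200nD)^{D+1},\ (10n)^{10D}\big\}.$$

**Proof** By (4), each $v_j^k$ is one of the $2D+1$ numbers $u_j$ and $Z_l(q_j^l\pm\beta_lt)$, $l\in[D]$. The pattern is therefore determined by the signs of the pairwise differences of these numbers, taken for each $j$. These are $nD(2D+1)$ polynomials of degree at most two in $D+1$ variables. Hence there are at most $(200nD)^{D+1}$ patterns. For $D\le n$ this is at most $(10n)^{10D}$.

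For $D>n$, cover the levels by at most $2D/n$ blocks of $n$ consecutive levels. Within a block, treat the $n$ entries of the incoming vector $v$ as additional variables. The part of the pattern that belongs to the block is determined by $n^2(2n+1)$ polynomials of degree at most two in $2n+1$ variables, so it takes at most $(100n^2)^{2n+1}$ values. Multiplying over the blocks gives at most $(100n^2)^{5D}$ patterns. Lemma 3.1 completes the proof. ∎

## 5 Flat Cascades

All our examples are built in a piecewise linear model of depth $D\ge2$. A *flat cascade* has weights $w_j\ge1$ and a parameter $\tau\in[0,1]$. At level $k$, symbol $j$ passes through a *gate* $\phi_j^k$ of one of three kinds,

$$\text{free: } y+a,\qquad \text{upper: }\min\{y,c\}+a,\qquad\text{lower: }\max\{y,c\}+a .$$

The *cap* $c$ and the *offset* $a$ are constants that depend on $j$ and $k$. At level 1 only, the caps move: an upper cap is $c+\tau/w_j$ and a lower cap is $c-\tau/w_j$. Starting from $x^0=0$, we define $\lambda_k(\tau)$ and $x^k(\tau)$ by

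$$G_k(\tau,\lambda)=\sum_jw_j\,\phi_j^k(x_j^{k-1}+\lambda),\qquad G_k(\tau,\lambda_k)=0,\qquad x_j^k=\phi_j^k(x_j^{k-1}+\lambda_k). \tag{5}$$

We call $x_j^{k-1}+\lambda_k$ the *input* of the gate. A gate is *pinned* if, for every $\tau$, its input lies beyond its cap by at least one. We impose two requirements.

**(A)** At each level, the numbers of upper and lower gates differ by less than the number of free gates.

**(B)** At level 1, symbol $n$ and all symbols with $w_j>1$ have pinned lower gates. At level 2, symbol $n$ has a pinned upper gate.

By (A) each level has a free gate, so $G_k$ increases in $\lambda$ with slope at least one. Thus $\lambda_k$ is unique and continuous in $\tau$, and *the sign of $\lambda_k-\lambda$ is opposite to the sign of $G_k(\tau,\lambda)$*.

At a level $k\ge2$ we may *reset* a symbol, that is, prescribe the output $0$. This is implemented by either of the pinned gates $\min\{y,-C\}+C$ and $\max\{y,C\}-C$, with $C$ large. Unless stated otherwise, we divide the resets of a level as evenly as possible between the two kinds, giving symbol $n$ an upper gate at level 2. At level 1 the same device yields pinned upper and lower gates with outputs $\tau/w_j$ and $-\tau/w_j$.

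Offsets can always be removed. Let $A_j^k$ be the sum of the offsets of symbol $j$ up to level $k$, and let $\bar A^k$ be the $w$-weighted mean of these sums. Delete the offsets and add $\bar A^k-A_j^{k-1}$ to the cap of $\phi_j^k$. Then (5) is solved by $\lambda_k+\bar A^k-\bar A^{k-1}$, with outputs $x_j^k-A_j^k+\bar A^k$. Each input moves by the same constant as its cap.

We now realize a flat cascade without offsets by a true cascade with a uniform prior and any given schedule. Let $W=\sum_jw_j$, and let $L$ be an upper bound on $W$ and on all of $\beta_k$, $1/\beta_k$, $|c_j^k|$, $|x_j^k|$ and $|\lambda_k|$. Take

$$0<\eta\le(3L)^{-D-3},\qquad t=\eta^2+\eta^4\tau .$$

Put $\pi_1=\eta$, and $\pi_k=1/W$ for $k\ge2$. Define reference distributions by $\bar p^k_j=\pi_kw_j$, except that $\bar p_n^1=1-\eta\sum_{j<n}w_j$. Thus symbol $n$ holds almost all the mass at level 1. When it releases this mass at level 2, the motion of the other symbols is magnified, and the motion of all later constraints becomes negligible in comparison.

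We measure a mass $p$ of symbol $j$ at level $k$ by the coordinate

$$\frac{p-\bar p_j^k}{\pi_kw_j\eta^3}, \tag{6}$$

and we write $X_j^k$ for the coordinate of $p_j^k$. Normalization means that $\sum_jw_jX_j^k=0$. For upper and lower gates set, respectively,

$$q_j^k=\bar p_j^k+\pi_kw_j\eta^3c_j^k\mp\beta_k\eta^2 .$$

For free gates set $q_j^k=\bar p_j^k+\rho_k$, where $\rho_k$ makes $q^k$ sum to one. By (A), $|\rho_k|\le(1-1/n)\beta_k\eta^2+L\eta^3$. All entries of $q^k$ are positive.

Consider the endpoints $q_j^k\pm\beta_kt$ in the coordinate (6). An endpoint that corresponds to a cap equals that cap at level 1, and is within $L^2\eta$ of it at later levels. Every other endpoint lies, on its own side of zero, at distance at least $1/(L^2\eta)-L>4L$.

Let $E_k$ be the supremum of $|X_j^k-x_j^k|$ over $j$ and $\tau$, with $X^0=0$ and $E_0=0$. Assume that $E_{k-1}\le1$, and take any $\lambda$ within one of $\lambda_k(\tau)$. In (2), try the factor $z=n\eta(1+\eta^3\lambda)$ if $k=1$, and $z=(\pi_k/\pi_{k-1})(1+\eta^3\lambda)$ otherwise. The coordinate of $zp_j^{k-1}$ is then

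$$X_j^{k-1}+\lambda+\eta^3\lambda X_j^{k-1}, \tag{7}$$

except at the gates listed in (B). For those gates it is at most (7) at level 1 and at least (7) at level 2. In both cases the input of a pinned gate is only pushed further beyond its cap.

The endpoints that do not correspond to caps are inactive, since (7) is smaller than $4L$ in absolute value. Hence the coordinate of each capped mass differs from $\phi_j^k(x_j^{k-1}+\lambda)$ by at most $\epsilon=E_{k-1}+4L^2\eta$. Their weighted sum differs from $G_k(\tau,\lambda)$ by at most $L\epsilon$. If $2L\epsilon\le1$, this sum therefore vanishes at some $\lambda$ within $2L\epsilon$ of $\lambda_k$, which gives

$$E_k\le3L\,(E_{k-1}+4L^2\eta).$$

By induction $E_k+8L^2\eta\le(3L)^{k+2}\eta$, and the choice of $\eta$ justifies both smallness assumptions. We summarize the derivation as follows.

**Lemma 5.1** *The cascade constructed above satisfies $|X_j^k-x_j^k|\le(3L)^{D+2}\eta$ for all $j$, $k$ and $\tau$. At every gate that is not pinned, the same bound holds between the input and the coordinate of $z_kp_j^{k-1}$.*

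We say that a flat cascade has $N$ *switches* if there are points $\tau_0<\dots<\tau_N$ with the following property. For each $i\in[N]$, some upper gate of the last level has its input strictly above its cap at one of $\tau_{i-1},\tau_i$, and strictly below it at the other.

**Lemma 5.2** *If a flat cascade has $N$ switches, then for every schedule there is a cascade with the same $n$ and $D$, a uniform prior, and at least $N$ change points.*

**Proof** Remove the offsets and apply Lemma 5.1 with $\eta$ small. If gate $j$ switches between $\tau_{i-1}$ and $\tau_i$, then $p_j^D-q_j^D-\beta_Dt$ vanishes identically near one of these points and is negative near the other. It cannot be a rational function on $(\tau_{i-1},\tau_i)$, so this interval contains a change point. ∎

The proof treated the motion of the tolerances at levels $k\ge2$ as an error term. Our lower bounds therefore also hold when these tolerances are frozen at $\beta_k\eta^2$ and only the first one varies.

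## 6 Uniform Prior

A continuous function $\theta$ on $[0,1]$ *alternates $N$ times* if there are $N+1$ increasing points at which its values are nonzero and alternate in sign. The smallest of their absolute values is the *amplitude* $\gamma$.

Let $a_0<\dots<a_m$ be a grid in $(-\gamma,\gamma)$. Between consecutive alternation points, $\theta$ visits the grid values in increasing or in decreasing order. Each such sweep ends at the value at which the next one begins. Dropping the repeated values gives the following lemma.

**Lemma 6.1** *There are $mN+1$ increasing points at which $\theta$ takes grid values, such that consecutive points give adjacent grid values.*

Suppose that the grid has constant spacing $\delta$. Let $(l_i,h_i)$ be $(a_{i-1},a_i)$ for odd $i$ and $(a_i,a_{i-1})$ for even $i$, and define the zigzag

$$H(y)=\sum_{i=1}^m\big[\max\{y,l_i\}+\min\{y,h_i\}-y-l_i\big]-\frac\delta2 . \tag{8}$$

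The $i$th bracket equals $0$ for $y\le a_{i-1}$ and $(-1)^{i+1}\delta$ for $y\ge a_i$. Hence $H(a_i)=(-1)^{i+1}\delta/2$, and by Lemma 6.1 the composition $H(\theta)$ alternates $mN$ times.

Gates supply the maxima and minima in (8). They cannot supply the term $-y$, since they are nondecreasing. We obtain that term from conservation of mass: if some symbols carry $\theta$, the others together carry a negative multiple of $\theta$. By keeping those other symbols in identical groups, we can discard an exact fraction of this multiple.

**Theorem 6.2** *Let $D\ge2$ and $m\ge2$ be integers, let $B\ge3$ be odd, and let $n\ge2B^3m$. For every schedule there is a cascade of depth $D$ on $n$ symbols, with a uniform prior, whose number of change points is at least*

$$m^{\,D+1-\lfloor (D-1)/B\rfloor}.$$

**Proof** We build a flat cascade with *light* symbols of weight $1$ and *heavy* symbols of weight $K$, where $K$ is chosen below. After each level the alphabet is divided into three parts.

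- The *carriers* have a common weight $w$ and a common value $\theta(\tau)$, called the *signal*.
- There are $b$ *pools*, which have equal total weights and equal weighted sums of values.
- The remaining symbols are *idle*. Their weighted sum is zero, and from level 2 on each of them has value zero.

Before the last level, the number of carriers is $b(b-1)m$ if $b\ge2$, and $B$ if $b=1$. By (5), when $b\ge2$ each pool has weighted sum

$$-w(b-1)m\,\theta. \tag{9}$$

*The first level.* Use the grid $a_i=i/m$. Create $B$ identical pools of light symbols, each with the $2m$ gates $\max\{y,l_i-\tau\}$ and $\min\{y,\tau-h_i\}$, $i\in[m]$. At $y=0$ these outputs sum to $H(\tau)$ plus a constant, which we cancel by an offset in each pool. Add $B(B-1)m$ light carriers with identity gates.

If the number of unused symbols is odd, add one light symbol with an identity gate to each pool. Since $B$ is odd, the number left is now even. Half of them, including symbol $n$, are heavy and have pinned lower gates with output $-\tau/K$. The other half are light and have pinned upper gates with output $\tau$. These are the idle symbols.

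We have $G_1(\tau,0)=BH(\tau)$. Thus the signal $\theta=\lambda_1$ alternates $m$ times, and it does not depend on $K$.

*A folding level* is used when $b\ge2$. Suppose that $\theta$ alternates $N$ times, and define $H$ by a grid within its amplitude. Reset one pool, and give identity gates to the symbols of the other $b-1$ pools. Split the carriers into $b-1$ groups of size $bm$, and add one group to each surviving pool. Each group receives the $2m$ gates $\max\{y,l_i\}$ and $\min\{y,h_i\}$, together with $(b-2)m$ identity gates. One of its gates has the offset $-\sum_il_i-\delta/2$. Recruit the new carriers among the heavy idle symbols other than $n$, and give them identity gates. Reset all other idle symbols.

The $b-1$ enlarged pools again have equal weights and equal sums. By (9), at $\lambda=0$ each of them has weighted sum

$$w\big[-(b-1)m\theta+(b-2)m\theta+m\theta+H(\theta)\big]=wH(\theta).$$

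At a level $k\ge3$ the new carriers start from zero. The new signal is then $\lambda_k$, and $G_k(\tau,0)=(b-1)wH(\theta)$. Hence the new signal alternates $mN$ times.

At level 2 the new carriers start from $-\tau/K$. The new signal is $\lambda_2-\tau/K$, and its sign is opposite to that of $G_2(\tau,\tau/K)$. Only light symbols contribute to this sum, and gates are 1-Lipschitz, so

$$|G_2(\tau,\tau/K)-(B-1)H(\theta)|\le n/K .$$

We choose $K$ so large that the two terms have the same sign at the $m^2+1$ alternation points of $H(\theta)$. The new signal then alternates $m^2$ times.

*A restarting level* is used when $b=1$. Recruit new carriers as before. Give identity gates to them and to the $B$ old carriers, and reset all other symbols. The old carriers become $B$ pools of one symbol each. Since $G_k(\tau,0)=KB\theta$, the new signal $\lambda_k$ alternates as often as $\theta$.

Restarts occur at levels $B+1,2B+1,\dots$. The signal after level $D$ therefore alternates $N=m^{D-\lfloor(D-1)/B\rfloor}$ times.

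*The last level.* Here we recruit $2m+2$ carriers. Let $\gamma$ be the amplitude of their signal, and choose a grid $a_0<\dots<a_m$ in $(0,\gamma)$. Replace the gates of $m$ of these carriers by $\min\{y,(a_{i-1}+a_i)/2\}$, $i\in[m]$.

This change can only decrease $G_D$, and it has no effect when the common input of the carriers is nonpositive. Negative values of that input are thus preserved, and positive values do not decrease. The input still alternates $N$ times, with amplitude at least $\gamma$. Lemma 6.1 now gives $mN$ switches.

*Feasibility.* Requirement (B) holds by construction. Level 1 has equally many upper and lower gates. At intermediate levels their numbers differ by at most one, and there are at least three free carriers. At the last level they differ by at most $m+1$, and there are $m+2$ free carriers. Hence (A) holds.

It remains to check that recruits are always available. The number of heavy symbols is at least

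$$\tfrac12\big(2B^3m-B(B+1)m-B\big)\ge\tfrac34B^3m .$$

Before any level, at most $2B+m\sum_{b=2}^Bb(b-1)$ heavy symbols are carriers or belong to pools. A level recruits at most $B(B-1)m$ more. Counting symbol $n$, the demand is at most

$$2B+1+m\Big(\frac{B^3-B}{3}+B(B-1)\Big)\le m\Big(\frac{B^3}3+B^2\Big)\le\tfrac23B^3m .$$

Lemma 5.2 completes the proof. ∎

Take $B$ to be the odd one of $D$ and $D+1$. There are then no restarts, and together with Theorem 4.1 we obtain our main result.

**Corollary 6.3** *Let $D\ge2$ and $n\ge4(D+1)^3$. For every schedule, the largest possible number of change points lies between*

$$\left\lfloor\frac{n}{2(D+1)^3}\right\rfloor^{D+1}\qquad\text{and}\qquad D\,(200nD)^{D+1},$$

*whether or not the prior is required to be uniform. For fixed $D$ it is $\Theta(n^{D+1})$.*

For deep cascades, take $B$ to be the smallest odd integer that is at least $\log_2n$, and $m=\lfloor n/(2B^3)\rfloor$. The restarts then cost a factor of at most $m^{D/B}\le2^D$. So there is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $D\ge2$, the number of change points can be at least

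$$\big(cn/\log^3n\big)^{D+1}. \tag{10}$$

## 7 Small Alphabets

Theorem 6.2 needs a moderately large alphabet. We next find the exact size at which exponential growth begins.

**Theorem 7.1** *Fix any schedule. If $n=2$, every cascade has at most $D(2D+1)$ change points. If $n\ge3$ and $D\ge3$, some cascade with a uniform prior has at least $2^{\lfloor(D-3)/2\rfloor}$ change points.*

**Proof** For $n=2$, problem (1) is one dimensional, and $p_1^k$ is the point of $[q_1^k-\beta_kt,\ q_1^k+\beta_kt]$ nearest to $p_1^{k-1}$. Thus $p_1^D$ is continuous, and its graph lies on the $2D+1$ lines $u_1$ and $q_1^k\pm\beta_kt$. Each change point is a crossing of two of these lines.

For $n\ge3$ we build a flat cascade with unit weights. At level 1, symbols $1$ and $n$ are pinned with outputs $\tau$ and $-\tau$, and the rest have identity gates. Then $\lambda_1=0$.

A level *selects* symbols $i$ and $j$ if it gives them the gates $y+a$ and $y-a$ and resets all the others. Their outputs are then $\pm\big((x_i-x_j)/2+a\big)$. At level 2 we select symbols 1 and 2 with $a=-1/4$. The result is $(\theta,-\theta,0,\dots,0)$, where $\theta=\tau/2-1/4$ alternates once.

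Given a vector of this form, a *tent* level applies $\min\{y,0\}$ to the first symbol, $\max\{y,0\}$ to the third, and the identity to the rest. Its root is $\lambda=\max\{\theta,0\}/(n-1)$, so the first output minus the third equals

$$T(\theta)=\min\{\theta,\,-\theta/(n-1)\}.$$

We follow it by a level that selects these two symbols. After renaming symbols, the vector has the same form as before, with signal $T(\theta)/2+a$. Let $\gamma$ be the amplitude of $\theta$. For small $a>0$, the function $T/2+a$ has the signs $-,+,-$ on the grid $-\gamma/2,\,0,\,\gamma/2$. By Lemma 6.1 the number of alternations doubles.

Apply this pair of levels $\lfloor(D-3)/2\rfloor$ times, add a level of identity gates if $D$ is even, and end with a tent level. The input of its upper gate has the sign of the current signal, so each alternation is a switch. Requirements (A) and (B) hold, and Lemma 5.2 applies. ∎

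Combining Theorem 4.1 with (10) for large $n$, and with Theorem 7.1 for bounded $n$, gives the following.

**Corollary 7.2** *For all $n\ge3$, all $D\ge5$ and every schedule, the largest possible number of change points is $n^{\Theta(D)}$, with absolute constants in the exponent.*

## 8 Choosing the Relaxation Value

The path is usually computed in order to choose $\nu$ on held-out data. One might hope to make this choice without traversing the path. Exact optimization turns out to be hard even when the held-out data is a single symbol.

**Theorem 8.1** *Let the prior be uniform and all $\beta_k=1$. Given $n$, $D$, rational distributions $q^1,\dots,q^D$, a rational interval, a symbol $j$ and a rational number $\rho$, it is NP-hard to decide whether $p_j^D\ge\rho$ for some $\nu$ in the interval.*

**Proof** Take a 3-CNF formula on $r$ variables. Define $y_1=\tau-1/2$ and $y_{i+1}=|y_i|-2^{-i-1}$. Give variable $i$ the value $y_i$ and its negation the value $-y_i$. Let $\Phi(\tau)$ be the minimum, over the clauses, of the largest value of a literal in the clause. If the formula is unsatisfiable, then $\Phi\le0$.

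Given any signs $\sigma_1,\dots,\sigma_r$, set $y_{r+1}=0$ and $y_i=\sigma_i(y_{i+1}+2^{-i-1})$. Downward induction gives $2^{-r-1}\le\sigma_iy_i\le2^{-i}-2^{-r-1}$, and these values arise from some $\tau\in[0,1]$. Hence $\max\Phi\ge2^{-r-1}$ if the formula is satisfiable.

By computing each quantity together with its negative, we obtain both $\Phi$ and $-\Phi$ from a circuit of polynomial size with nodes $2,\dots,D-1$. Here $f_2=-\tau$, $f_3=\tau$, and each later $f_k$ is the maximum or the minimum of $f_a+\kappa$ and $f_b+\kappa'$, for some $a,b<k$ and rational constants $\kappa,\kappa'$. A final node $D$ reads $\Phi$ and $-\Phi$.

*The flat cascade.* We use one symbol for each wire. For $4\le k<D$, the first and second wires into node $k$ have weights $K^{2(D-k)+1}$ and $K^{2(D-k)}$, where the integer $K\ge2$ is chosen below. Nodes 2 and 3 have only a second wire, of weight $K^{2(D-k)}$, which starts at level 1. Both wires into node $D$ have weight $K$.

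At level 1, all wires and one further symbol, numbered $n$, have pinned lower gates. Equally many further symbols have pinned upper gates. One spare symbol has the identity gate at every level. All symbols other than wires have weight one, and $\lambda_1=0$.

A wire from node $a$ to node $k$ has identity gates at the levels strictly between $a$ and $k$. At level $k$ it has the gate $\psi(y-s\kappa)$, where $\kappa$ is its constant (zero for $k=2,3,D$) and

$$s=\tfrac12\big(K^{-2(D-3)}-K^{-2(D-2)}\big).$$

The map $\psi$ is $\min\{\cdot,0\}$ for the first wire of a maximum node, $\max\{\cdot,0\}$ for the first wire of a minimum node, and the identity otherwise. All remaining gates are resets. Each level $k\ge2$ has at least two free gates and at most one capped gate that is not a reset, so the resets can be oriented to satisfy (A) and (B).

*The simulation.* Put $S_k=\lambda_2+\dots+\lambda_k$. A wire in transit from node $a$ has input $S_k-S_a$ at level $k$. The wires into nodes 2 and 3 have inputs $S_k-(\mu\mp s\tau)$, where $\mu$ is the mean of their two values of $\tau/w_j$. For $k<D$, dividing (5) by $K^{2(D-k)}$ gives

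$$K\psi(S_k-g)+(S_k-g')+R=0. \tag{11}$$

Here $g=S_a+s\kappa$ and $g'=S_b+s\kappa'$. For $k=2,3$ the first term is absent and $g'=\mu+sf_k$. The remainder $R$ is a sum of fewer than $n$ terms $\omega(S_k-g'')$ with $0<\omega\le1/K$, where $g''$ is $0$, $\mu+s\tau$, or an earlier $S_l$.

The root $S_k$ lies between the smallest and the largest of the numbers $g,g',g''$. Since $\mu\pm s\tau\in[0,4s]$, induction shows that all these numbers lie in one interval of length $\Lambda s$, where $\Lambda=4+2\sum|\kappa|$ and the sum runs over all wires. Thus $|R|\le n\Lambda s/K$.

Let $\epsilon=(n+1)\Lambda s/K$. At a maximum node, the left side of (11) would be positive if $S_k>\max\{g,g'\}+\epsilon$, and negative if $S_k<g'-\epsilon$ or $S_k<g-\epsilon$. Hence $S_k$ is within $\epsilon$ of $\max\{g,g'\}$. Minimum nodes are symmetric, and $|S_k-g'|\le\epsilon$ for $k=2,3$. By induction,

$$|S_k-\mu-sf_k|\le k\epsilon .$$

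At level $D$, the root is within $\epsilon$ of $(g+g')/2$. The wire $j$ that comes from $-\Phi$ therefore has an output within $D\epsilon$ of $s\Phi$. We choose $K$ so that $D\epsilon\le s2^{-r-4}$.

*The true cascade.* Remove the offsets and apply Lemma 5.1, with $\eta$ chosen to make its error at most $s2^{-r-4}$. The numbers $K$, $L$ and $\eta$, and all weights and caps, can be taken rational with polynomially many bits. The distributions $q^k$ are then computable in polynomial time. Let $\rho$ be the mass whose coordinate (6) is $s2^{-r-2}$ plus the constant by which removing the offsets shifts $x_j^D$. Then $p_j^D\ge\rho$ for some $1/\nu\in[\eta^2,\eta^2+\eta^4]$ if and only if the formula is satisfiable. ∎

## 9 Conclusions

The short relaxation path of a single max-ent problem does not survive repeated adaptation. At every fixed depth $D\ge2$ the worst case is $\Theta(n^{D+1})$, and a uniform prior no longer helps. Any algorithm that lists the segments must take at least that long in the worst case.

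Two questions remain open. The first is the exact dependence on the depth, since the bounds in Corollary 6.3 differ by a factor $D^{O(D)}$. The second concerns typical data. Our observed distributions are finely tuned, and the change points we construct crowd into a short interval of relaxation values. Dubiner and Singer found nearly linear paths for one level on Zipfian samples, and our results leave open whether cascades built from such samples behave as well.
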